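# How many sub-populations does it take to learn the kernel? Sharp limits on borrowing information in regression discontinuity designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Gaussian process models estimate sub-population effects in a regression discontinuity design (RDD) by treating the conditional mean functions as draws from a common process. The existing consistency theory takes the covariance kernel of that process as known. We determine how much efficiency must be lost when it is unknown. Consider $J$ sub-populations of size $n$, with independent Gaussian effects, Gaussian errors of known variance, and a known running variable density bounded above and below. Over smooth mean functions and kernels with uniformly bounded continuous derivatives up to order four, the minimax ratio of mean squared error to that of the known-kernel posterior has order $n^{1/5}$ for $J\le n^{4/25}$, order $n^{9/29}J^{-20/29}$ for $n^{4/25}\le J\le n^{9/20}$, and order one thereafter. The ratio tends to one if and only if $J/n^{9/20}\to\infty$. We give the corresponding exponents for smoother kernels and estimators that attain them. We also prove lower bounds for interval length and for stationary kernels.

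## 1. Introduction

The regression discontinuity design of Thistlethwaite and Campbell (1960) identifies a treatment effect from the jump in a regression function at a known cut-off. When only smoothness is assumed, the useful observations are those near the cut-off. They become scarce once the sample is divided into sub-populations, which makes borrowing information attractive.

Tao, Wang and Ruppert (2025) propose a hierarchical model for this purpose. Each sub-population has a Gaussian process regression function that runs smoothly through the cut-off, and its effect enters as an added step. Their consistency theorem is stated for a known mean function and known kernels with continuous fourth derivatives. Their algorithm instead learns one squared exponential kernel from all the sub-populations, and their simulations show large gains over separate local linear regressions.

Knowing the kernel can be very valuable. For some kernels in this class it reduces the mean squared error from $n^{-4/5}$ to $n^{-1}$, where $n$ is the size of a sub-population. In this paper we ask how much of that gain any procedure can retain when the kernel must be learned from $J$ sub-populations.

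We answer the question up to constants for every $J$, in a balanced version of the model with known error variances and design density. Up to $J=n^{4/25}$, no method improves on the order of the worst-case relative efficiency of separate local linear regressions. Beyond that point pooling helps, at a rate governed by $(nJ)^{-20/29}$. The known-kernel posterior can be matched asymptotically, uniformly over the class, exactly when $J/n^{9/20}\to\infty$.

We review related work below. Section 2 gives the model and the theorems, Section 3 the estimator, and Section 4 the examples behind the lower bounds. Section 5 discusses limitations. All proofs are in the appendix.

### 1.1. Background and literature review

Hahn, Todd and van der Klaauw (2001) established identification in the RDD under continuity. For one population with $s$ bounded derivatives, the optimal mean squared error is $n^{-2s/(2s+1)}$ (Porter, 2003). Armstrong and Kolesár (2018) show that intervals valid for every function in such a class cannot be much shorter at favourable functions. These results concern a single fixed function, so they leave open what can be learned from many functions drawn from one distribution.

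Branson et al. (2019) fit Gaussian processes separately on the two sides of the cut-off. Sugasawa, Ishihara and Kurisu (2023) place a hierarchical prior on local linear fits, and Tao et al. (2025) place one on whole curves. These papers do not give lower bounds on the benefit of pooling.

Comparison with an oracle who knows the prior is the empirical Bayes criterion of Robbins (1964). Ignatiadis and Wager (2019) find the minimax regret when each effect has an unbiased Gaussian measurement and observed covariates. The closest precedent for our estimator is the regression of one replicate on the others, due to Krutchkoff (1967), Coey and Cunningham (2019) and Ignatiadis et al. (2023). We borrow their splitting device. In an RDD, however, there is no unbiased replicate. One must be approximated locally, and its variance grows as its bias shrinks.

Learning a covariance from replicated curves is standard in functional data analysis (Yao, Müller and Wang, 2005) and in machine learning (Lin et al., 2026). Yan and Yao (2026) obtain minimax rates for regression on discretely sampled curves when the response is observed. Our response is the unobserved jump of the curve itself. Our singular value arguments follow the pattern used for principal component regression with noisy covariates (Agarwal et al., 2021; Bing et al., 2021). To our knowledge, the rates, the efficiency threshold and the examples below are new.

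## 2. Model and main results

### 2.1. Model

Let $H(z)=1_{\{z\ge0\}}$. For $j=1,\dots,J$ and $i=1,\dots,n$, we observe $(Z_{ij},Y_{ij})$ from

$$
\begin{aligned}
&f_j\sim \mathrm{GP}(g,K),\qquad \delta_j\sim N(\mu,\tau^2),\qquad Z_{ij}\sim p_Z,\\
&Y_{ij}=f_j(Z_{ij})+\delta_jH(Z_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}\mid Z_{ij}\sim N(0,\sigma^2(Z_{ij})).
\end{aligned}\tag{1}
$$

The functions $f_j$, the effects $\delta_j$ and the pairs $(Z_{ij},\epsilon_{ij})$ are all independent. We make the following assumptions throughout.

1. The density $p_Z$ on $[-1,1]$ is known and is bounded above and away from zero.
2. The function $\sigma(z)$ equals a known $\sigma_->0$ for $z<0$ and a known $\sigma_+>0$ for $z\ge0$. The numbers $\mu$ and $\tau>0$ are fixed.
3. For a fixed integer $s\ge2$ and $M>0$, the unknown $\theta=(g,K)$ lies in the following class $\Theta$. The mean $g$ has continuous derivatives of orders $0,\dots,s$, the covariance kernel $K$ has continuous partial derivatives of total orders $0,\dots,2s$, and all of these are bounded by $M$.

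This is the model of Tao et al. (2025), conditional on $g$, with independent effects and a common kernel. The case $s=2$ is a uniform version of their kernel assumption. Positive constants $c,C$ may depend on $s,M,p_Z,\sigma_\pm,\mu,\tau$, but never on $n$, $J$ or $\theta$.

An oracle who knows $\theta$ uses the posterior mean $\delta_j^*=\mathbb E_\theta(\delta_j\mid\text{data})$. Its risk $v_n(\theta)=\mathbb E_\theta(\delta_j^*-\delta_j)^2$ does not depend on $J$. Any estimator has risk

$$
R(\hat{\boldsymbol\delta},\theta)=\frac1J\sum_{j=1}^J\mathbb E_\theta(\hat\delta_j-\delta_j)^2
=v_n(\theta)+\frac1J\sum_{j=1}^J\mathbb E_\theta(\hat\delta_j-\delta_j^*)^2. \tag{2}
$$

We measure the cost of not knowing $\theta$ by

$$
\rho(n,J)=\inf_{\hat{\boldsymbol\delta}}\ \sup_{\theta\in\Theta}\frac{R(\hat{\boldsymbol\delta},\theta)}{v_n(\theta)}\ \ge1 .
$$

The infimum is over all estimators. It includes posterior means under every choice of kernel family, hyperprior and window.

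### 2.2. The cost of an unknown kernel

Define

$$
\frac1\gamma=1+\frac1{2s}+\frac1{2s+1},\qquad J_1=n^{2s/(2s+1)^2},\qquad J_2=n^{1/(2s)+1/(2s+1)},
$$

and

$$
r_{n,J}=\begin{cases}n^{-2s/(2s+1)},&J\le J_1,\\ (nJ)^{-\gamma},&J_1\le J\le J_2,\\ n^{-1},&J\ge J_2.\end{cases}
$$

The expressions agree at $J_1$ and $J_2$. For $s=2$ we have $\gamma=20/29$, $J_1=n^{4/25}$ and $J_2=n^{9/20}$.

**Theorem 1 (Minimax relative risk).** *Under Assumptions 1–3 there is $n_0$ such that, for all $n\ge n_0$ and $J\ge1$,*

$$
c\,n\,r_{n,J}\le\rho(n,J)\le C\,n\,r_{n,J}.
$$

*The lower bound holds already for $g=0$ and finite-rank kernels with $v_n(\theta)\le C/n$.*

**Theorem 2 (Threshold for full efficiency).** *Under Assumptions 1–3, let $n\to\infty$ and $J=J(n)$. Then $\rho(n,J)\to1$ if and only if $J/J_2\to\infty$.*

The exponent has a simple informal explanation. A local estimate of a jump with bandwidth $h$ has squared bias $h^{2s}$ and variance $1/(nh)$. Regressing $J$ such estimates on $d$ features of the curves reduces the variance to $d/(nJh)$. A smooth kernel can have $d$ further components of variance $d^{-(2s+1)}$, and ignoring them can cost that much. Minimizing

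$$
h^{2s}+\frac{d}{nJh}+d^{-(2s+1)}
$$

gives $(nJ)^{-\gamma}$. Thus $J_2$ is a product of two costs. Calibrating one feature against the jump takes $n^{1/(2s)}$ sub-populations, and there can be $n^{1/(2s+1)}$ relevant features.

The lower bound also applies to intervals. We require coverage only on average over sub-populations and over draws from (1). This is the empirical Bayes notion of coverage (see Armstrong, Kolesár and Plagborg-Møller, 2022), and it is weaker than coverage for each fixed regression function.

**Theorem 3 (Interval length).** *Under Assumptions 1–3, let $n$ be sufficiently large and $J\le J_2$. Suppose that intervals $I_1,\dots,I_J$ satisfy $J^{-1}\sum_j\mathbb P_\theta(\delta_j\in I_j)\ge0.95$ for every $\theta\in\Theta$. Then some $\theta\in\Theta$ with $v_n(\theta)\le C/n$ satisfies*

$$
\frac1J\sum_{j=1}^J\mathbb E_\theta|I_j|\ge c\sqrt{r_{n,J}} .
$$

At this $\theta$, the oracle's 95% credible intervals have expected length at most $4\sqrt{v_n(\theta)}=O(n^{-1/2})$.

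The kernels used to prove these results are not stationary. The next theorem shows that polynomially many sub-populations are needed even under stationarity.

**Theorem 4 (Stationary kernels).** *Under Assumptions 1–3, define $\rho_{\rm st}(n,J)$ as $\rho(n,J)$ with the supremum restricted to $g=0$ and stationary $K$. For all sufficiently large $n$ and all $J\ge1$,*

$$
\rho_{\rm st}(n,J)\ge c\,n^{1/(2s+1)}/J .
$$

For fixed $J$ this matches the upper bound in Theorem 1, so stationarity alone does not improve the order of the minimax relative risk.

## 3. Computation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, where $\nu(dz)=p_Z(z)\sigma^{-2}(z)\,dz$.

For $1/h\in\mathbb N$, divide $[-1,1]$ into bins of length $h$, so that the cut-off is a bin boundary. Let $V_h$ be the space of functions that are polynomials of degree less than $s$ on each bin. Its dimension is $D=2s/h$. For $x\in V_h$, let $\Delta x=x(0+)-x(0-)$.

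To define the *binned fit* of a sample, cut each bin into $2s$ equal cells. If every cell contains an observation, the fit is the least squares fit in $V_h$. Otherwise it is zero.

When $J<J_1$, we estimate each $\delta_j$ by the jump in its own binned fit, with $1/h=\lceil n^{1/(2s+1)}\rceil$. For $s=2$ this is local linear regression with a uniform kernel. For larger $J$ we use the following procedure.

**Algorithm 1.** The inputs are $h$ and a split $n=n_1+n_2$.

1. In sub-population $j$, let $X_j$ be the binned fit to the first $n_1$ observations. Let $U_j$ be the jump in the binned fit to the other $n_2$.
2. Form the $J\times D$ matrix $\mathbf X$ with rows $(X_j-\bar X)/\sqrt J$, written in an orthonormal basis of $V_h$.
3. Retain the singular vectors of $\mathbf X$ whose singular values exceed
$$\vartheta=n_1^{-1/2}\bigl(1+3\sqrt{D/J}\bigr)+h^s .$$
4. Let $\mathbf P$ be the orthogonal projection of $\mathbb R^J$ onto the span of the constant vector and the retained left singular vectors. Output $\hat{\boldsymbol\delta}=\mathbf P\mathbf U$.

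The algorithm needs $O(nJ)$ operations for the fits and one singular value decomposition. It does not use $\mu$, $\tau$ or $M$. The choices of $h$ and $n_2$ are given in Section A.1.

## 4. Least favourable examples

### 4.1. Distant features tied to a steep rise at the cut-off

Fix smooth functions $\phi,S_0:\mathbb R\to[0,1]$. The bump $\phi$ is supported in $(0,1)$ and equals one on $[1/3,2/3]$. The ramp $S_0$ is zero on $(-\infty,-1]$ and one on $[0,\infty)$. For an integer $d\ge1$ and constants $0<\eta\le a_0$, put

$$
h=\tfrac12d^{-(2s+1)/(2s)},\qquad \lambda=\eta d^{-(s+1)},\qquad S(z)=S_0(z/h),
$$

and $\phi_l(z)=a_0d^{-s}\phi(2d(z+1)-l+1)$ for $l=1,\dots,d$. These bumps have disjoint supports in $(-1,-1/2)$. For $\omega\in\{-1,1\}^d$, let $K_\omega$ be the kernel of

$$
f_j=\sum_{l=1}^d\xi_{jl}\phi_l+A_jS,\qquad A_j=\lambda\sum_{l=1}^d\omega_l\xi_{jl},\qquad \xi_{jl}\overset{\rm iid}{\sim}N(0,1). \tag{3}
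$$

The treated observations measure $\delta_j+A_j$. The oracle estimates the $\xi_{jl}$ from controls far from the cut-off and uses the signs $\omega$ to remove $A_j$. Any other procedure has to learn those signs, mainly from the few observations in $[-h,0)$.

### 4.2. One unknown frequency

Let $t_k=\pi(k-\frac12)$, $\mathsf s_k(z)=\sin(t_kz)$ and $\mathsf c_k(z)=\cos(t_kz)$ for $k\ge1$. These functions form an orthonormal basis of $L^2([-1,1],dz)$. Put $N=\lceil n^{1/(2s+1)}\rceil$ and $b_k=N^{1/2-s}/k$. For small $u\ge0$, let

$$
f=a_0\Bigl[\xi_0+\xi_2\sin((t_2+u)z)+\xi_2'\cos((t_2+u)z)+\sum_{k=3}^Nb_k(\xi_k\mathsf s_k+\xi_k'\mathsf c_k)\Bigr], \tag{4}
$$

with independent standard normal coefficients. This process is stationary. An oracle who knows $u$ can annihilate it with one bounded weight function, but a small change in $u$ is almost indistinguishable from a change in the treatment effects.

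## 5. Discussion

Theorems 1 and 2 determine how far a hierarchical RDD analysis can approach its known-kernel ideal when the kernel is assumed only to be smooth. They are worst-case statements over $\Theta$. They do not rule out large gains at small $J$ when a parametric family, such as the squared exponential, describes the curves well. They show that such gains cannot be guaranteed by smoothness, or by smoothness and stationarity together.

The upper bounds use equal sample sizes and knowledge of $s$, $p_Z$ and $\sigma_\pm$. The lower bounds remain valid when these quantities are unknown. We have not shown that Theorem 3 is sharp, or that Theorem 4 is sharp when $J$ grows.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Besides Bernstein's and Pinsker's inequalities, we use the following result.

**Theorem A (Davidson and Szarek, 2001, Theorem II.13).** *Consider an $a\times b$ matrix of independent standard normal variables, and let $x>0$. Its largest singular value exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. If $a\ge b$, its smallest singular value is below $\sqrt a-\sqrt b-x$ with probability at most $e^{-x^2/2}$.*

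We first deduce Theorems 1 and 2 from the four lemmas in Section A.2. Throughout, $n$ is sufficiently large.

### A.1. Proofs of Theorems 1 and 2

**Lower bounds.** The quantity $\rho(n,J)$ is nonincreasing in $J$. To see this, take an estimator for $J$ sub-populations and suppose more are available. To estimate a given effect, place its sub-population in position $k$ alongside $J-1$ others, compute $\hat\delta_k$, and average over $k=1,\dots,J$. By Jensen's inequality the risk does not increase.

Fix $B\ge1$ and suppose $J_1\le J\le BJ_2$. Put $d_0=(nJ)^{\gamma/(2s+1)}$. Then $d_0\le J$, $d_0^{2s+1}\le B^\gamma n$ and $d_0\to\infty$. In (3), take $d=\lfloor b\,d_0\rfloor$ with a small constant $b=b(B)\le1$. This gives the first two conditions in (8) below. Since

$$
nJh\lambda^2=\tfrac12\eta^2(d_0/d)^{(2s+1)/\gamma},
$$

the third holds for a small constant $\eta=\eta(B)$. As $d\lambda^2=\eta^2d^{-(2s+1)}\ge\eta^2(nJ)^{-\gamma}$, Lemma 4 gives

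$$
\rho(n,J)\ge1+c_B\,n(nJ)^{-\gamma},\qquad J_1\le J\le BJ_2. \tag{5}
$$

Taking $B=1$ proves the lower bound of Theorem 1 in the middle range. For $J<J_1$, apply monotonicity and (5) at $\lceil J_1\rceil$. The monotonicity argument holds for each $\theta$, so the same finite-rank kernels suffice. For $J\ge J_2$, use $R\ge v_n$ at any of these kernels.

If $J\le BJ_2$ along a subsequence, then $\rho(n,J)\ge\rho(n,\lfloor BJ_2\rfloor)\ge1+c_BB^{-\gamma}$ along it. This proves necessity in Theorem 2.

**Upper bound in Theorem 1.** By Lemma 1(a), the separate fits have risk at most $Cn^{-2s/(2s+1)}$. Lemma 2 gives $v_n\ge c/n$, which settles the case $J<J_1$.

For $J\ge J_1$, write $r=r_{n,J}$ and run Algorithm 1 with $n_2=\lfloor n/2\rfloor$ and $1/h=\lceil r^{-1/(2s)}\rceil$. Then $h^{2s}\asymp r\ge1/n$. Since $s\ge2$, this implies $h\ge n^{-1/(s+1)}$. Moreover,

$$
(nJ)^{-1}\le r^{1/\gamma}\le C\,r\,h^{(4s+1)/(2s+1)} .
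$$

It follows that $\vartheta^2\le Cr$ and that every term on the right of (7) in Lemma 3 is at most $C\sqrt{nr}$.

**Sufficiency in Theorem 2.** Let $L=\min(J/J_2,\log n)\to\infty$, and take

$$
n_2=\lceil nL^{-1/4}\rceil,\qquad 1/h=\lceil n^{1/(2s)}L^{1/4}\rceil .
$$

These choices satisfy the conditions of Lemma 3, and $n_1/n\to1$, $nh^{2s}\to0$ and $D/J\to0$. In particular $\sqrt n\,\vartheta\to1$. The square of the last term in (7) is at most $CL^{1/4}L^{1/2}J_2/J\le CL^{-1/4}$. The final assertion of Lemma 3 then gives $\sup_\Theta R/v_n\to1$. ∎

### A.2. Lemmas

Write $m_j=f_j+\delta_jH$, and drop $j$ when only one sub-population is involved. Let $P_h$ be the orthogonal projection of $L^2(\nu)$ onto $V_h$.

By Assumption 3, $f$ has $s$ continuous mean-square derivatives with bounded second moments. On each bin, take its Taylor polynomial of degree $s-1$ at the endpoint nearest zero, and add $\delta H$. The resulting $\bar m_h\in V_h$ satisfies

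$$
\Delta\bar m_h=\delta,\qquad \sup_z\mathbb E\{m(z)-\bar m_h(z)\}^2\le Ch^{2s}. \tag{6}
$$

**Lemma 1.** *Let $\hat m$ be the binned fit to $k$ observations with design $\mathbf Z$, where $n/\log n\le k\le n$ and $n^{-1/(s+1)}\le h\le1$.*

*(a) We have $\Delta\hat m=\delta+b+e$. Here $b$ is a function of $(f,\delta,\mathbf Z)$ with $\mathbb Eb^2\le Ch^{2s}$. Given $(f,\delta,\mathbf Z)$, the variable $e$ is centred with variance at most $C/(kh)+W$, where $W\ge0$ and $\mathbb EW\le Ch^{2s}$.*

*(b) If $k\ge n/2$, then, after enlarging the probability space,*
$$\hat m=P_hm+k^{-1/2}\chi+B.$$
*Here $\chi$ is a standard Gaussian element of $V_h$, independent of $(f,\delta)$, and $\mathbb E\|B\|^2\le Ch^{2s}$.*

*Proof.* Choose an orthonormal basis $\varphi_1,\dots,\varphi_D$ of $V_h$ with each element supported on one bin. Then $|\varphi_a|\le Ch^{-1/2}$. The Gram matrix

$$
\Gamma_{aa'}=\frac1k\sum_{i=1}^k\frac{\varphi_a(Z_i)\varphi_{a'}(Z_i)}{\sigma^2(Z_i)}
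$$

has mean $I$ and is block diagonal with blocks of size $s$. Each summand is bounded by $C/h$ and has variance at most $C/h$. Hence $\mathbb E\|\Gamma-I\|_F^2\le C/(kh^2)$.

Let $\mathcal G$ be the event that all cells are occupied and $\|\Gamma-I\|_{\rm op}\le1/2$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal G^c)\le Ch^{-1}e^{-ckh}$, which is smaller than every negative power of $n$.

Given the design, the fit is a linear map $F$ of the outcomes. If all cells are occupied, each bin contains $s$ design points separated by at least $h/(2s)$. Lagrange interpolation then gives $\|x\|_\infty^2\le C\sum_ix(Z_i)^2$ for $x\in V_h$. Therefore $\|Fy\|_\infty\le C|y|$ for every design, including those for which $F=0$. Thus $\mathcal G^c$ contributes at most $Cn\,\mathbb P(\mathcal G^c)\le Ch^{2s}$ to each second moment below.

Put $\varrho=m-\bar m_h$. On $\mathcal G$ we have $\hat m=\bar m_h+F\varrho+F\epsilon$, and $F\epsilon$ is conditionally $N(0,\Gamma^{-1}/k)$ because $\sigma$ is constant on each bin. For each bin $I$, the projection property of least squares and (6) give

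$$
\mathbb E\,1_{\mathcal G}\|1_IF\varrho\|^2\le\frac2k\,\mathbb E\sum_{Z_i\in I}\frac{\varrho(Z_i)^2}{\sigma^2(Z_i)}\le Ch^{2s+1}.
$$

Since $|\Delta x|^2\le Ch^{-1}\|x1_{[-h,h)}\|^2$ on $V_h$, part (a) follows with $e=\Delta F\epsilon$ and $W=Cn1_{\mathcal G^c}$.

For (b), set $\chi=\sqrt k\,\Gamma^{1/2}F\epsilon$ on $\mathcal G$, and draw $\chi$ independently on $\mathcal G^c$. Then

$$
\mathbb E\,1_{\mathcal G}\|F\epsilon-k^{-1/2}\chi\|^2=k^{-1}\mathbb E\,1_{\mathcal G}\|\Gamma^{-1/2}-I\|_F^2\le C(kh)^{-2}\le Ch^{2s}.
$$

Combine this with the bound on $F\varrho$, summed over bins, and with $\|\bar m_h-P_hm\|\le\|\varrho\|$. ∎

The next lemma compares the oracle with a linear rule in white noise. It is a version, for one functional, of the learning curve bound of Opper and Vivarelli (1999).

**Lemma 2.** *For each $\theta\in\Theta$ there are $w\in L^2(\nu)$ and $\alpha\in\mathbb R$ such that $\zeta=\delta-\alpha-\langle w,m\rangle$ is centred and*

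$$
\frac cn\le\mathbb E\zeta^2+\frac{\|w\|^2}n\le v_n(\theta),\qquad w(z)=n\,\mathrm{Cov}(\zeta,m(z)).
$$

*Proof.* Let $w$ minimize the continuous, strongly convex functional $\mathrm{Var}(\delta-\langle w,m\rangle)+\|w\|^2/n$. Call the minimum $Q$, and choose $\alpha$ to centre $\zeta$. The stated identity for $w$ is the first-order condition. With $x=\langle w,H\rangle$, independence of $f$ and $\delta$ gives

$$
Q\ge\tau^2(1-x)^2+\frac{x^2}{n\|H\|^2}\ge\frac1{\tau^{-2}+n\|H\|^2}.
$$

Now put $\psi=\zeta-n^{-1}\sum_iw(Z_i)\epsilon_i/\sigma^2(Z_i)$. Given the design, $\psi$ is centred, jointly Gaussian with the outcomes, and uncorrelated with each of them. So $\mathbb E(\psi\mid\text{data})=0$. The identity for $w$ also gives $\mathbb E(\delta\psi)=\mathbb E\psi^2=Q$. Hence $Q=\mathbb E\{(\delta-\delta^*)\psi\}\le\sqrt{v_nQ}$. ∎

**Lemma 3.** *Suppose $n/\log n\le n_2\le n/2$ and $n^{-1/(s+1)}\le h\le1$. There is a random variable $\Lambda\in[0,1]$ such that Algorithm 1 satisfies*

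$$
\sqrt{\frac{R}{v_n}}\le\sqrt{\frac n{n_1}}+\vartheta\sqrt{n\,\mathbb E\Lambda}+C\sqrt n\,h^s+C\Bigl(\frac{n}{n_2J}\,h^{-\frac{4s+1}{2s+1}}\Bigr)^{1/2}. \tag{7}
$$

*If $n_1/n\to1$, $nh^{2s}\to0$ and $D/J\to0$, then $\mathbb E\Lambda\to0$ uniformly over $\Theta$.*

*Proof.* By Lemma 1, $X_j=P_hm_j+n_1^{-1/2}\chi_j+B_j$ and $\mathbf U=\boldsymbol\delta+\mathbf b+\mathbf e$. Thus

$$
\hat{\boldsymbol\delta}-\boldsymbol\delta=-(I-\mathbf P)\boldsymbol\delta+\mathbf P\mathbf b+\mathbf P\mathbf e .
$$

*Step 1: the rank of $\mathbf P$.* Let $d=\lceil h^{-2s/(2s+1)}\rceil$. Applying (6) with bin length $1/d$, we can write $\mathbf X=\mathbf X_1+\mathbf X_2+\mathbf N$, where

$$
\operatorname{rank}\mathbf X_1\le2sd,\qquad \mathbb E\|\mathbf X_2\|_F^2\le C(d^{-2s}+h^{2s}),
$$

and $\mathbf N$ has rows $(\chi_j-\bar\chi)/\sqrt{n_1J}$. Centring does not increase the rank or either matrix norm.

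Theorem A gives $\|\mathbf N\|_{\rm op}\le\vartheta-h^s$ with probability at least $1-e^{-2D}$. On that event, Weyl's inequality shows that at most $2sd+h^{-2s}\|\mathbf X_2\|_F^2$ singular values of $\mathbf X$ exceed $\vartheta$. Off the event, at most $D$ do. Since $h^{-2s}d^{-2s}\le d$, we obtain $\mathbb E\operatorname{rank}\mathbf P\le Cd$.

*Step 2: errors in the response.* Condition on everything except the errors in the second subsamples. Then $\mathbf P$ is fixed and the $e_j$ are independent and centred. Since $0\le\mathbf P_{jj}\le1$,

$$
\frac1J\mathbb E|\mathbf P\mathbf b|^2+\frac1J\mathbb E|\mathbf P\mathbf e|^2\le Ch^{2s}+\frac{Cd}{Jn_2h}.
$$

*Step 3: approximation.* Take $w$, $\alpha$ and $\zeta_j$ from Lemma 2, and put $\tilde w=P_hw$. The residual $y_j=\delta_j-\alpha-\langle\tilde w,X_j\rangle$ equals

$$
\zeta_j-n_1^{-1/2}\langle\tilde w,\chi_j\rangle+\langle w,m_j-P_hm_j\rangle-\langle\tilde w,B_j\rangle .
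$$

The first two terms are independent, and $\|w\|^2\le nv_n$. Therefore

$$
(\mathbb Ey_j^2)^{1/2}\le\sqrt{v_n}\,\bigl(\sqrt{n/n_1}+C\sqrt n\,h^s\bigr).
$$

Let $\Pi$ project $V_h$ onto the orthogonal complement of the retained right singular vectors. Then $(I-\mathbf P)\mathbf X=\mathbf X\Pi$, and $I-\mathbf P$ annihilates constant vectors. Hence

$$
J^{-1/2}|(I-\mathbf P)\boldsymbol\delta|\le J^{-1/2}|\mathbf y|+\vartheta\|\Pi\tilde w\| .
$$

Set $\Lambda=\|\Pi\tilde w\|^2/(nv_n)\le1$. Minkowski's inequality and $v_n\ge c/n$ give (7).

*Step 4: the discarded directions.* Assume the three limits in the statement. Let $\Sigma$ be the covariance of $P_hm$. The vectors $P_hm_j+n_1^{-1/2}\chi_j$ are independent and Gaussian with a common mean and covariance $\Sigma+I/n_1$. Let $\mathbf G$ be their centred data matrix divided by $\sqrt J$.

After whitening, $\sqrt J\,\mathbf G$ has the singular values of a $(J-1)\times D$ standard Gaussian matrix. Also $\mathbb E\|\mathbf X-\mathbf G\|_F^2\le Ch^{2s}$. By Theorem A, simultaneously for all unit vectors $x$ in the range of $\Pi$,

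$$
(1-o_P(1))\bigl(\langle x,\Sigma x\rangle+n_1^{-1}\bigr)^{1/2}\le|\mathbf Gx|\le\vartheta+O_P(h^s)=\frac{1+o_P(1)}{\sqrt n}.
$$

The remainders are uniform over $\Theta$. So the supremum of $n\langle x,\Sigma x\rangle$ over these $x$ is $o_P(1)$.

For every $x\in V_h$, Lemma 2 and the Cauchy–Schwarz inequality give

$$
\langle\tilde w,x\rangle^2=n^2\,\mathrm{Cov}(\zeta,\langle x,m\rangle)^2\le n^2v_n\langle x,\Sigma x\rangle .
$$

Thus $\Lambda=o_P(1)$ uniformly over $\Theta$. As $\Lambda\le1$, its expectation tends to zero uniformly. ∎

The last lemma is a hypercube argument in the spirit of Assouad's lemma (see Tsybakov, 2009). We apply it to the oracle's estimate, so that it bounds the excess risk in (2).

**Lemma 4.** *There are constants $a_0,c_0,c_1>0$ with the following property. In (3), suppose $0<\eta\le a_0$ and*

$$
d\le J,\qquad d^{2s+1}\le c_0n,\qquad nJh\lambda^2\le c_1. \tag{8}
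$$

*Then all $\theta_\omega=(0,K_\omega)$ lie in $\Theta$ and have the same oracle risk $v\le C/n$. Every estimator satisfies*

$$
\max_\omega R(\hat{\boldsymbol\delta},\theta_\omega)\ge v+d\lambda^2/4 .
$$

*Proof.* We choose $a_0$ first. The constants $C$ below do not depend on $c_0$, $c_1$ or $\eta$. We take $c_0\le1$, so that $nh\ge1$.

*Step 1: smoothness.* With $\Phi=\sum_l\omega_l\phi_l$,

$$
K_\omega=\sum_l\phi_l\otimes\phi_l+\lambda(\Phi\otimes S+S\otimes\Phi)+d\lambda^2S\otimes S .
$$

The bumps have disjoint supports and $d\le1/h$. So the derivatives of total order at most $2s$ of the three terms are bounded by constants depending only on $s,\phi,S_0$ times

$$
a_0^2,\qquad a_0\lambda d^{-s}h^{-2s}=4^sa_0\eta,\qquad d\lambda^2h^{-2s}=4^s\eta^2,
$$

respectively. Hence $\theta_\omega\in\Theta$ when $a_0$ is small.

*Step 2: the distant controls.* Let $\mathcal D$ consist of all design points and the outcomes with $Z_{ij}<-1/2$. Its law does not depend on $\omega$. Given $\mathcal D$, the $\xi_{jl}$ are independent $N(x_{jl},u_{jl})$, where

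$$
u_{jl}=\Bigl(1+\sigma_-^{-2}\sum_i\phi_l(Z_{ij})^2\Bigr)^{-1}.
$$

Given the design, the posterior means $x_{jl}$ are independent $N(0,1-u_{jl})$.

The number $T$ of design points in the middle third of a given bump is binomial with success probability at least $c/d$. So $\mathbb E(1+T)^{-1}\le Cd/n$. Since $u_{jl}\le Cd^{2s}/(1+T)$,

$$
\mathbb Eu_{jl}\le Cd^{2s+1}/n\le Cc_0. \tag{9}
$$

Given $\mathcal D$, we have $A_j\sim N(\lambda\omega^\top x_j,V_j)$. The variance $V_j=\lambda^2\sum_lu_{jl}\le d\lambda^2$ does not depend on $\omega$.

*Step 3: the oracle.* Let $N_j$ be the number of treated units, and define

$$
q_j=\frac1{\sigma_-^2}\sum_{Z_{ij}<0}S(Z_{ij})^2,\qquad
a_j=\frac{N_j\tau^2}{N_j\{\tau^2+V_j/(1+V_jq_j)\}+\sigma_+^2},\qquad
\kappa_j=\frac{a_j}{1+V_jq_j}.
$$

These depend only on the design, and $0\le\kappa_j\le1$. The remaining controls have mean $A_jS(Z_{ij})$, and the treated units have mean $\delta_j+A_j$. Updating the Gaussian posterior with these two blocks in turn gives

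$$
\delta_j^*=O_j-\lambda\kappa_j\,\omega^\top x_j, \tag{10}
$$

where the statistic $O_j$ does not involve $\omega$. The posterior variance is

$$
\tau^2(1-a_j)\le V_j+C/(1+N_j).
$$

It does not depend on $\omega$. By (9) and $d\lambda^2=\eta^2d^{-(2s+1)}$, its expectation $v$ is at most $C/n$.

Since $\mathbb Eq_j\le Cnh$ and $d\le J$, we also have

$$
\mathbb E(1-\kappa_j)\le\mathbb E(1-a_j)+\mathbb E(V_jq_j)\le C/n+Cc_1.
$$

For small $c_0$ and $c_1$, this and (9) give $\mathbb E\{\kappa_j^2(1-u_{jl})\}\ge1/2$.

Put $G=J^{-1}\sum_j\kappa_j^2x_jx_j^\top$. Conditioning on the design shows that $\mathbb EG_{ll}\ge1/2$ and $\mathbb EG_{ll}^2\le3$, and that $\mathbb EG_{lk}^2\le1/J$ for $l\ne k$. Therefore

$$
\mathbb E\operatorname{tr}G\ge d/2,\qquad \mathbb E\|G\|_F^2\le4d. \tag{11}
$$

*Step 4: information about the signs.* Draw $\omega$ uniformly and let $\hat\omega=\mathbb E(\omega\mid\text{data})$. Given $(\mathcal D,\omega)$, the remaining outcomes in sub-population $j$ are Gaussian with mean $\mu\mathbf H+\lambda(\omega^\top x_j)\mathbf S$. Here $\mathbf H$ and $\mathbf S$ are the vectors of values of $H$ and $S$ at the design points. The covariance $\mathbf C_j$ does not depend on $\omega$ and dominates $\tau^2\mathbf H\mathbf H^\top+\operatorname{diag}(\sigma^2(Z_{ij}))$. It follows that

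$$
\mathbf S^\top\mathbf C_j^{-1}\mathbf S\le q_j+\tau^{-2}.
$$

Mutual information is at most the average Kullback–Leibler divergence from any law that does not depend on $\omega$. Use the law obtained by deleting the term $\lambda(\omega^\top x_j)\mathbf S$ from each mean. This gives

$$
I(\omega;\text{data})\le\tfrac12Jd\lambda^2(Cnh+\tau^{-2})\le Cc_1d.
$$

The signs are independent, so $\sum_lI(\omega_l;\text{data})\le I(\omega;\text{data})$. Pinsker's inequality gives $\mathbb E\hat\omega_l^2\le2I(\omega_l;\text{data})$. For small $c_1$ we conclude that

$$
\mathbb E|\hat\omega|^2\le d/64. \tag{12}
$$

*Step 5: excess risk.* By (2) and (10), the excess risk of any estimator, averaged over $\omega$, is at least

$$
\lambda^2\,\mathbb E\{(\omega-\hat\omega)^\top G(\omega-\hat\omega)\}=\lambda^2\{\mathbb E\operatorname{tr}G-\mathbb E\operatorname{tr}(G\Omega)\},
$$

where $\Omega=\mathbb E(\hat\omega\hat\omega^\top\mid\mathcal D)$. We have used that $G$ is a function of $\mathcal D$ and that $\omega$ is independent of $\mathcal D$. Jensen's inequality gives $0\preceq\Omega\preceq I$, so $\|\Omega\|_F^2\le\operatorname{tr}\Omega$. By (11) and (12),

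$$
\mathbb E\operatorname{tr}(G\Omega)\le(4d\cdot d/64)^{1/2}=d/4.
$$

The average excess risk is therefore at least $d\lambda^2/4$. ∎

### A.3. Proof of Theorem 3

Use the family (3) chosen in Section A.1 for $\max(J,\lceil J_1\rceil)$ sub-populations. Then $d\lambda^2\ge c\,r_{n,J}$, and we may take the constant $c_1$ as small as we wish.

Fix $j$ and put $\tilde\delta_j=\delta_j+A_j$. Let $Q_\omega$ be the joint law of $\xi_j$, $\tilde\delta_j$ and the data of sub-population $j$. Let $Q_0$ be the same law with $\lambda=0$. The chain rule gives

$$
\mathrm{KL}(Q_\omega\,\|\,Q_0)=\tfrac12d\lambda^2(\tau^{-2}+\mathbb Eq_j)\le Cc_1.
$$

We may therefore assume that the total variation distance between these laws is at most $0.01$.

Consider the following artificial experiment. Draw $\omega$ uniformly and generate the other sub-populations under $\theta_\omega$. Draw $\omega'$ from the posterior of $\omega$ given their data. Generate sub-population $j$ independently from $Q_0$.

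Let $\alpha_j$ be the true noncoverage probability of $I_j$, averaged over $\omega$. By the total variation bound and the symmetry between $\omega$ and $\omega'$, each of the points

$$
\tilde\delta_j-\lambda\omega^\top\xi_j,\qquad \tilde\delta_j-\lambda\omega'^\top\xi_j
$$

lies in $I_j$ with probability at least $0.99-\alpha_j$.

By Jensen's inequality, (12) remains true when we condition on less data. Hence $\mathbb E|\omega-\omega'|^2\ge1.9d$. Since $|\omega-\omega'|^2\le4d$, we have $|\omega-\omega'|^2\ge d$ with probability at least $0.3$. The vector $\xi_j$ is standard normal and independent of $(\omega,\omega')$, and $\mathbb P(|N(0,1)|\ge0.4)>2/3$. So the two points are at least $0.4\lambda\sqrt d$ apart with probability at least $0.2$.

Returning to the true experiment costs another $0.01$. Averaged over $\omega$,

$$
\mathbb P\bigl(|I_j|\ge0.4\lambda\sqrt d\bigr)\ge0.17-2\alpha_j .
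$$

The average of the $\alpha_j$ is at most $0.05$. Thus some $\omega$ has average expected length at least $0.028\,\lambda\sqrt d$. ∎

### A.4. Proof of Theorem 4

The kernel of (4) is

$$
K_u(z,z')=a_0^2\Bigl[1+\cos\{(t_2+u)(z-z')\}+\sum_{k=3}^Nb_k^2\cos\{t_k(z-z')\}\Bigr].
$$

Since $\sum_{k=3}^Nb_k^2k^{2s}\le1$, we have $(0,K_u)\in\Theta$ for a small constant $a_0$ and all $0\le u\le1$.

*Step 1: expansions.* For small $u>0$, direct integration gives

$$
\int_{-1}^1\sin((t_2+u)z)\,\mathsf s_k(z)\,dz=(-1)^k\sin u\,\Bigl[\frac1{\pi(2-k)+u}+\frac1{\pi(k+1)+u}\Bigr].
$$

The corresponding cosine integral has a minus sign between the two fractions. Also $\int(2H-1)\mathsf s_k=2/t_k$ and $\int\mathsf c_k=2(-1)^{k+1}/t_k$. Choose $\beta$ and $\beta'$ to match the coefficients at $k=1$. Then, in $L^2$,

$$
\begin{aligned}
\sin((t_2+u)z)&=\alpha\,\mathsf s_2+\beta(2H-1)+\sum_{k\ge3}r_k\mathsf s_k,\\
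\cos((t_2+u)z)&=\alpha'\mathsf c_2+\beta'+\sum_{k\ge3}r_k'\mathsf c_k,
\end{aligned}\tag{13}
$$

where

$$
cu\le|\beta|\le Cu,\qquad |\beta'|+|\alpha-1|+|\alpha'-1|\le Cu,\qquad |r_k|+|r_k'|\le Cu/k.
$$

For $u=0$, (13) holds with $\alpha=\alpha'=1$ and all other coefficients zero.

*Step 2: the oracle risk.* Choose $\ell=O(u)$ so that $w=\mathsf s_1-\ell\,\mathsf s_2$ is orthogonal to $\sin((t_2+u)z)$ in $L^2(dz)$. Then $\int wf=0$, and $\int wH=1/t_1-\ell/t_2\ge1/2$ for small $u$. The estimator

$$
\frac1{n\int wH}\sum_{i=1}^n\frac{w(Z_i)Y_i}{p_Z(Z_i)}
$$

is unbiased for $\delta$ given $(f,\delta)$ and has mean squared error at most $C/n$. Hence $v_n(0,K_u)\le C/n$ for all small $u\ge0$.

*Step 3: indistinguishability.* In each sub-population define

$$
\tilde\xi_2=\alpha\xi_2,\qquad\tilde\xi_2'=\alpha'\xi_2',\qquad\tilde\delta=\delta+2a_0\beta\xi_2,\qquad\tilde\xi_0=\xi_0-\beta\xi_2+\beta'\xi_2',
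$$

and, for $3\le k\le N$,

$$
\tilde\xi_k=\xi_k+r_k\xi_2/b_k,\qquad\tilde\xi_k'=\xi_k'+r_k'\xi_2'/b_k.
$$

By (13), $f+\delta H$ equals the regression function of the model with $u=0$, evaluated at the tilded variables, plus

$$
\varrho=a_0\sum_{k>N}(\xi_2r_k\mathsf s_k+\xi_2'r_k'\mathsf c_k).
$$

This remainder satisfies $\mathbb E\|\varrho\|^2\le Cu^2/N$.

Let $Q_u$ be the joint law of all tilded variables and all data. Apply the chain rule first to $(\tilde\xi_2,\tilde\xi_2')$, then to the other tilded variables, and finally to the data. The last two stages are Gaussian mean shifts, so

$$
\mathrm{KL}(Q_u\,\|\,Q_0)\le CJ\Bigl(u^2+\sum_{k=3}^N\frac{r_k^2+r_k'^2}{b_k^2}+\frac{nu^2}N\Bigr)\le CJu^2N^{2s}.
$$

Take $u^2=c/(JN^{2s})$, with $c$ so small that the total variation distance is at most $1/12$.

*Step 4: separation.* Under $Q_0$ the target is $\tilde\delta_j$. Under $Q_u$ it is $\tilde\delta_j-(2a_0\beta/\alpha)\tilde\xi_{2j}$. For any estimator, the sum of the two mean squared errors is therefore at least

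$$
\frac12\Bigl(\frac{2a_0\beta}{\alpha}\Bigr)^2\int\tilde\xi_{2j}^2\,d(Q_0\wedge Q_u)\ge2\Bigl(\frac{a_0\beta}\alpha\Bigr)^2\bigl(1-\sqrt{3/12}\bigr)\ge cu^2 .
$$

The first inequality uses Cauchy–Schwarz and the fourth moment of a standard normal variable. Averaging over $j$, one of the two kernels has risk at least $c\,n^{-2s/(2s+1)}/J$. Both have oracle risk at most $C/n$. ∎
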